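# WEIGHTLESS LEARNING AND THE NUMBER OF OUTCOMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The priors that agree with a weightless probability on a countable field can, at best, model every ambiguous problem with two outcomes and negligibly many with three. For each full valued finitely additive probability and each $k\ge3$, we construct a Vapnik-Červonenkis class whose consistent priors model every problem with at most $k$ outcomes, but only a nowhere dense set with any larger finite number. The limitation comes from a sharp lower bound. With $k\geq4$ outcomes, averages of problems having $m$ extreme points leave a worst-case error of order $m^{-2/(k-2)}$, the same as without averaging. This persists when each extreme point is replaced by a cluster of radius $cm^{-1/(k-2)}$, with $c$ depending on $k$. For each fixed problem the error is $o(m^{-2/(k-2)})$, and no faster rate holds for all problems.

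*Key words and phrases.* Finitely additive probabilities, multiple priors, descriptive range, Vapnik-Červonenkis classes, Minkowski averages, polytope approximation.

## 1. Introduction

A multiple prior model consists of a measure space $(X,\mathcal X)$, a set $\Pi$ of finitely additive probabilities on it, and a set of outcomes, here $\mathbb W=\{1,\dots,k\}$. An **act** is a measurable $f:X\to\mathbb W$, and it is evaluated through the set $f(\Pi)$ of distributions that it induces. The sets arising in this way form the **descriptive range**, $\mathcal R_k(\Pi)$. We call $\Pi$ **$k$-complete** if this range contains every non-empty closed convex set of distributions on $\mathbb W$.

*Learned priors.* Al-Najjar [1] proposed using $\Pi(\mathcal C,\mu)$, the probabilities that agree with $\mu$ on a Vapnik-Červonenkis (VC) class $\mathcal C$. Stinchcombe [15, Corollary 1.2] (see also [16]) analyzed this range for a countable field $\mathcal C$ and a purely finitely additive, or **weightless**, $\mu$. Every set in it is an average of faces of the simplex. This convexification can deliver 2-completeness, but it reaches a negligible class of problems when $k\ge3$. We ask whether the break must come between two and three outcomes, and how much convexification can accomplish in general.

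*A hierarchy result.* The break can come after any number of outcomes. Call $\mu$ **full valued** if each event has measurable subsets of every smaller probability. For such a $\mu$, and integers $m\ge1$ and $s\ge0$, we construct a class $\mathcal C_{m,s}$ whose VC dimension is bounded by an absolute constant. If $k\le\max\{3,s+2\}$ and $m$ is large, then $\Pi(\mathcal C_{m,s},\mu)$ is $k$-complete. For every larger $k$, its range is nowhere dense, and its worst-case error has exact order $m^{-2/(k-2-s)}$.

*A lower bound.* Suppose that the decision maker keeps only $m$ of the probabilities consistent with a field of observations, and allows different ones to apply after different observations. For full valued $\mu$, three well-chosen probabilities and a suitable field give 3-completeness. With $k\ge4$ outcomes, no field and no choice of $m$ probabilities can bring the worst-case error below a constant times $m^{-2/(k-2)}$. Completeness then requires a family whose covering numbers at radius $\sigma$ are at least of order $\sigma^{-(k-2)}$. Both orders are attained.

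### 1.1. Problems and Distances

Let $\Delta$ be the simplex of distributions on $\mathbb W$, with the total variation distance. A **problem** is a non-empty closed convex $A\subset\Delta$, and $\mathbb K_k$ is the set of problems. With $h_A(v)=\max_{p\in A}p\cdot v$, the Hausdorff distance
$$d(A,B)=\max_{v\in[0,1]^k}|h_A(v)-h_B(v)|$$
makes $\mathbb K_k$ compact. It is also the largest difference between the maxmin expected utilities of $A$ and $B$, over utilities with values in $[0,1]$. The **shortfall** of $\Pi$ is
$$e_k(\Pi)=\sup_{A\in\mathbb K_k}d(A,\mathcal R_k(\Pi)).$$

The **average** $\int B\,d\pi(B)$ is the problem with support function $\int h_B\,d\pi(B)$. Let $\mathbb P_k(m,\sigma)$ consist of the convex hulls of those compact subsets of $\Delta$ that can be covered by $m$ closed balls of radius $\sigma$. Let $\mathbb M_k(m,\sigma)$ be the set of their averages, equivalently the closed convex hull of $\mathbb P_k(m,\sigma)$. Both classes are compact. The class $\mathbb P_k(m,0)$ consists of the polytopes with at most $m$ vertices, and averages of faces belong to $\mathbb M_k(k,0)$.

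Throughout, $n=k-2$. Unless otherwise noted, $c$ and $C$ are positive constants depending only on $k$.

### 1.2. Earlier Work

Dumav and Stinchcombe [7] study sets of priors that describe all convex sets of distributions. Our concern is with the levels between this property and the two-outcome completeness in [15].

Dudley [6] and Bronshtein and Ivanov [5] found the rate $m^{-2/n}$ for approximation by a single polytope. Its optimality is witnessed by a ball. That example says nothing about averages, because a ball is an average of segments. Limits of sums of polytopes with boundedly many vertices are the polyoids of Hug and Reichert [10].

It is classical that sums of triangles approximate all planar convex sets, and that this has no analogue in higher dimensions [9, 14], where most convex bodies are indecomposable [13, §3.2]. These facts give non-approximability but no rate. Lahr and Niemeyer [11] use them for a qualitative distinction between three and four alternatives in screening. Bakaev, Brunck and Yehudayoff [3], and Bakaev and Yehudayoff [4], give quantitative obstructions based on the simplex. Our argument also rests on the rigidity of simplices, but it uses many small ones at once. To our knowledge, the hierarchy and the rates in Theorems 1 and 2 are new.

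### 1.3. A Counting Intuition

The hard problems are polytopes with $q^n$ faces that are simplices of size about $1/q$. For each such face there is a linear test on support functions. A set can score positively only by containing a piece close to a scaled copy of that face, and its score is at most the size of the copy. A set with $m$ extreme points has room for copies of total size $O(m^{1-1/n})$. By linearity, the same bound on the total score holds for averages. The target scores about $q^{n-1}$, so $m$ must be of order $q^n$. The exception is $n=1$, the case of three outcomes.

### 1.4. Outline

Section 2 constructs the examples. Section 3 states the general bounds and applies them to sets of priors. Section 4 summarizes. The longer proofs are in the appendix.

## 2. Two Examples of Weightless Learning

Fix a full valued $\mu$, for example a density measure on the integers. Both examples come from one construction. After a signal, nature chooses a path through a tree of urns. A fair coin decides where the path stops, and a ball is drawn from the urn at that node.

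### 2.1. A Learnable Tree of Urns

Take a forest with $m$ roots, at level $0$, in which every node has $2^s$ children. Let $Y^\infty$ be its set of infinite paths, and write $y|j$ for the level $j$ node of the path $y$. Let $Y$ consist of all nodes and paths. Let $Y_\tau$ consist of the node $\tau$ and the nodes and paths extending it. Let $Y_{>j}$ consist of the paths and the nodes of level greater than $j$. The sets $\{\tau\}$ and $Y_\tau$ generate a compact, metrizable, zero-dimensional topology on $Y$.

Let $T=U=\{0,1\}^{\mathbb N}$, each with the coin-tossing measure $\lambda$, and set $Z=T\times Y\times U$. Let $\mathcal Q$ be the set of laws of $(t,y|J,u)$ under the following rules.

- The pair $(t,y)$ has any law $\kappa$ on $T\times Y^\infty$ with first marginal $\lambda$.
- The variables $J$ and $u$ are independent of each other and of $(t,y)$.
- We have $u\sim\lambda$ and $\Pr(J=j)=2^{-j-1}$ for $j\geq0$.

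Let $P_0\in\mathcal Q$ be the law obtained when $y$ is uniform and independent of $t$. It has full support.

Let $I\subset T$ and $I'\subset U$ range over cylinders, and write $I'0$ and $I'1$ for the halves of $I'$. The class $\mathcal D$ contains
$$I\times Y\times U,\qquad T\times Y\times I',\qquad T\times Y_{>j}\times U. \tag{1}$$
It also contains $D_0\cup(D^+\setminus D_1)$ for each of the following triples, where $\tau$ has level $j$:
$$D_0=I\times\{\tau\}\times U,\quad D_1=I\times(Y_\tau\setminus\{\tau\})\times U,\quad D^+=T\times Y_{>j}\times U; \tag{2}$$
$$D_0=I\times\{\tau\}\times I'0,\quad D_1=I\times\{\tau\}\times I'1,\quad D^+=T\times Y\times I'1. \tag{3}$$

**Lemma 1.** *The class $\mathcal D$ is countable, and its VC dimension is bounded independently of $m$ and $s$. A Borel probability on $Z$ agrees with $P_0$ on $\mathcal D$ if and only if it belongs to $\mathcal Q$.*

*Proof.* A family whose members are pairwise nested or disjoint has at most $2N$ traces on $N$ points. Each of the five types of sets in $\mathcal D$ is a fixed Boolean combination of boundedly many sets from such families. The number of traces is therefore bounded by a fixed polynomial in $N$, which bounds the VC dimension.

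In (2) and (3), $D_1\subset D^+$ and $D_0\cap D^+=\varnothing$. Also, $D^+$ appears in (1), and $P_0(D_0)=P_0(D_1)$. Thus $P$ agrees with $P_0$ on $\mathcal D$ exactly when it agrees on (1) and satisfies $P(D_0)=P(D_1)$ for every triple. Every member of $\mathcal Q$ does so.

Conversely, suppose that these equalities hold. By (1), $P$ gives no mass to paths. By (3), its restriction to $T\times\{\tau\}\times U$ is a product with $\lambda$ on the last factor. Put $R_\tau(I)=P(I\times Y_\tau\times U)$. By (2), half of $R_\tau(I)$ lies at $\tau$, and the other half is the sum of $R_{\tau'}(I)$ over the children $\tau'$. Hence
$$\kappa(I\times\{y:y|j=\tau\})=2^jR_\tau(I)$$
consistently defines a probability with first marginal $\lambda$. This $\kappa$ generates $P$. □

Choose refining finite clopen partitions of $Z$ with mesh tending to $0$. Since $\mu$ is full valued, $X$ has matching refining measurable partitions with the same masses. These define a measurable $\xi:X\to Z$, with dense range, such that $\mu(\xi^{-1}D)=P_0(D)$ for every clopen $D$. Set
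$$\mathcal C_{m,s}=\{\xi^{-1}D:D\in\mathcal D\},\qquad \Pi_{m,s}=\Pi(\mathcal C_{m,s},\mu).$$
By (1), every member of $\Pi_{m,s}$ vanishes on singletons. On the integers, all of them are weightless.

### 2.2. The Descriptive Range

The first part of the following allows for all of the indeterminacy created by finite additivity. The second identifies acts on which that indeterminacy has no effect.

**Lemma 2.** *For all $k$, $m$ and $s$:*

1. *$\mathcal R_k(\Pi_{m,s})\subset\mathbb M_k(k!\,m2^{sj},2^{-j-1})$ for every $j\ge0$;*
2. *if the maps $p_\tau:T\to\Delta$ are Borel and $\lambda$-a.e. continuous, then $\mathcal R_k(\Pi_{m,s})$ contains*
$$\int\operatorname{co}\Big\{\sum_{j\geq0}2^{-j-1}p_{y|j}(t):y\in Y^\infty\Big\}\,d\lambda(t). \tag{4}$$

*Proof.* Fix an act $f$. Let $Z_f$ be the closure of the range of $(\xi,f)$ in $Z\times\mathbb W$, and let $K(z)\ne\varnothing$ be its section at $z$. A finitely additive probability on $X$ induces a probability on the clopen subsets of $Z_f$, and hence a Borel probability on $Z_f$. Every Borel probability arises this way: pull it back to the field of preimages of clopen sets, and extend it by the Hahn-Banach theorem. Lemma 1 therefore gives
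$$h_{f(\Pi_{m,s})}(v)=\sup_{P\in\mathcal Q}\int\max_{w\in K(z)}v_w\,dP(z).$$

For a linear order $\prec$ on $\mathbb W$, let $p^\prec(t,y)$ be the law, over $(J,u)$, of the $\prec$-greatest element of $K(t,y|J,u)$. The last integral equals $\int\max_\prec p^\prec(t,y)\cdot v\,d\kappa$. Paths that agree through level $j$ give values of $p^\prec(t,\cdot)$ within $2^{-j-1}$ of each other. There are consequently nearly optimal measurable choices $y=y(t)$ taking finitely many values, and
$$f(\Pi_{m,s})=\int\operatorname{co}\{p^\prec(t,y):\ \prec\text{ an order},\ y\in Y^\infty\}\,d\lambda(t).$$
There are $k!$ orders and $m2^{sj}$ nodes at level $j$. This proves part 1.

For part 2, let $g(t,\tau,u)$ be the quantile of $p_\tau(t)$ at the number with binary expansion $u$. Let $g$ be constant on $T\times Y^\infty\times U$, and take $f=g\circ\xi$. For almost every $t$, every $\tau$, and almost every $u$, the map $g$ is continuous at $z=(t,\tau,u)$. At such points $K(z)=\{g(z)\}$, so the last display becomes (4). □

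### 2.3. Three Urns for Three Outcomes

When $s=0$, nature chooses among just $m$ paths. This is already enough to move the break.

**Proposition A.** *If $\mu$ is full valued, then $\mathbb M_k(m,0)\subset\mathcal R_k(\Pi_{m,s})$. If also $m\geq3$, then $\Pi_{m,s}$ is $k$-complete for $k\le3$.*

*Proof.* A member of $\mathbb M_k(m,0)$ is the average of $\operatorname{co}\{p_1,\dots,p_m\}$ under a Borel probability on $\Delta^m$. That probability is the image of $\lambda$ under an a.e. continuous map $t\mapsto(p_1(t),\dots,p_m(t))$. To see this, lift it along a continuous surjection from the middle-thirds Cantor set, and use the quantile function of the lift. Apply Lemma 2.2 with $p_\tau=p_i$ for all nodes descending from root $i$.

The case $k=2$ follows. For $k=3$, it remains to put every polygon $A$ in the closed class $\mathbb M_3(3,0)$. A convex polygon is a finite Minkowski sum $\sum_iB_i$ of triangles, segments and points, all parallel to its plane [9]. The vector $\ell(B)=(\min_{p\in B}p_w)_w$ is additive in $B$, so
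$$A=\{\ell(A)\}+\sum_i(B_i-\ell(B_i)).$$
Each summand lies in the non-negative orthant and has a constant coordinate sum. These constants add to $1$. Dividing each non-zero summand by its constant expresses $A$ as an average of members of $\mathbb P_3(3,0)$. □

The class $\mathcal C_{m,s}$ is not closed under intersection. Corollary 1.2 of [15] is worded for countable classes, but its setting and proof use a field. Proposition A shows that the field hypothesis is needed.

### 2.4. Any Number of Outcomes

Each further doubling of the branching, beyond $s=1$, buys exactly one more outcome.

**Proposition B.** *Suppose that $\mu$ is full valued.*

1. *For each $s$, there is an $m_0(s)$ such that $\Pi_{m,s}$ is $k$-complete whenever $m\geq m_0(s)$ and $k\le\max\{3,s+2\}$.*
2. *If $k>\max\{3,s+2\}$, then for every $m\ge1$, the range $\mathcal R_k(\Pi_{m,s})$ is nowhere dense in $\mathbb K_k$, and*
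$$c\,m^{-2/(k-2-s)}\le e_k(\Pi_{m,s})\le C\,m^{-2/(k-2-s)}.$$

The proof uses two lemmas, the first of which is the device of [5, 6]. Identify the affine hull of $\Delta$ isometrically with Euclidean $\mathbb R^{n+1}$, with origin at the barycenter. Let $\Gamma$ be the boundary of $[-2,2]^{n+1}$, and let $\pi_A$ be the nearest point map onto $A$. This map is 1-Lipschitz.

**Lemma 3.** *If a compact $\Gamma'\subset\Gamma$ is $\rho$-dense in $\Gamma$, where $\rho\ge0$, then $d(A,\operatorname{co}\pi_A(\Gamma'))\le C\rho^2$.*

*Proof.* Let $p$ maximize a unit linear functional $e$ on $A$. There is an $\alpha\ge1$ with $z=p+\alpha e\in\Gamma$. Choose $z'\in\Gamma'$ within $\rho$ of $z$, and put $p'=\pi_A(z')$. Since $(z'-p')\cdot(p-p')\le0$,
$$\alpha\,e\cdot(p-p')\le(z-z')\cdot(p-p')-|p-p'|^2\le\rho^2/4. \qquad\square$$

**Lemma 4.** *Let $\varphi:Y^\infty\to\Delta$. Suppose that each coordinate of $\varphi$ varies by at most $2^{-j-1}/k$ over the paths through any level $j$ node. Then there are $p_\tau\in\Delta$ with $\varphi(y)=\sum_j2^{-j-1}p_{y|j}$ for all $y$.*

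*Proof.* Let $\ell_\tau$ be the coordinatewise infimum of $\varphi$ over the paths through $\tau$. These vectors increase along paths, and at level $j$ they have mass at least $1-2^{-j-1}$. We can therefore choose, recursively, vectors $a_\tau$ of mass exactly $1-2^{-j-1}$ with $a_{\tau^-}\le a_\tau\le\ell_\tau$. Here $\tau^-$ is the parent of $\tau$, and $a_{\tau^-}=0$ for roots. Put $p_\tau=2^{j+1}(a_\tau-a_{\tau^-})$. The partial sums $a_{y|j}$ are at most $\varphi(y)$, and their masses tend to $1$. □

*Proof of Proposition B.* By Proposition A, we may assume that $k\ge4$. Let $r=\min\{s,n\}$ and $L=\lceil8k\sqrt n\rceil$. Each facet of $\Gamma$ is the product of an $r$-cube and an $(n-r)$-cube. Cut the first factor into $L^r$ equal subcubes. Replace the second by the centers of its $q^{n-r}$ equal subcubes. This produces $2(n+1)L^rq^{n-r}$ pieces, each an $r$-cube of diameter at most $1/(2k)$. Their union $\Gamma'$ equals $\Gamma$ if $r=n$, and is $(2\sqrt n/q)$-dense otherwise.

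Suppose that there are at most $m$ pieces. Assign them to the roots, and assign the $2^r$ half-size subcubes of each node's cube to its children, allowing repetitions. Every path determines a point $z(y)$, and $z(Y^\infty)=\Gamma'$. For any problem $A$, Lemma 4 applies to $\varphi=\pi_A\circ z$. Lemma 2.2 then puts $\operatorname{co}\pi_A(\Gamma')$ in the range.

If $s\ge n$, this set is $A$ by Lemma 3, proving part 1. If $s<n$, take the largest admissible $q$ to get the upper bound in part 2. When no $q$ is admissible, $m$ is bounded and $e_k\le1$ suffices.

The remaining claims use Theorem 1 and Corollary 1.1 below, whose proofs do not depend on this proposition. Put $m_j=k!\,m2^{sj}$ and $\sigma_j=2^{-j-1}$. Since $s<n$, we have $\sigma_j^nm_j\to0$. Lemma 2.1 and Corollary 1.1 give nowhere density. Now take the least $j$ with $\sigma_j\le cm_j^{-1/n}$, where $c$ comes from Theorem 1. Then $2^{j(n-s)}\le Cm$, so $m_j\le Cm^{n/(n-s)}$. Theorem 1.1 gives $e_k(\Pi_{m,s})\ge cm_j^{-2/n}$, which is the required bound. □

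**Corollary B.1.** *For every full valued $\mu$ and every $k\ge3$, there is a countable VC class $\mathcal C$ such that $\Pi(\mathcal C,\mu)$ is $k'$-complete for all $k'\le k$, and has nowhere dense range for all finite $k'>k$. Its VC dimension is bounded independently of $k$.*

*Proof.* Take $s=k-2$ and $m=m_0(s)$. □

## 3. The Limits of Convexification

### 3.1. The Lower Bound

With four or more outcomes, averaging does not improve the worst-case rate.

**Theorem 1.** *For each $k\ge4$, there are $c,C>0$ such that the following hold for every $m\ge1$.*

1. *Some polytope $A\in\mathbb K_k$ satisfies*
$$d\big(A,\mathbb M_k(m,\sigma)\big)\ge c\,m^{-2/(k-2)}\qquad\text{for all }\sigma\le c\,m^{-1/(k-2)}.$$
2. *Every $A\in\mathbb K_k$ is within $Cm^{-2/(k-2)}$ of $\mathbb P_k(m,0)$, and belongs to $\mathbb P_k(m,Cm^{-1/(k-2)})$.*

Part 2 is classical and shows that both exponents in part 1 are optimal. The permitted radius $\sigma$ is of the order of the square root of the error, so the case $\sigma>0$ does not follow from the case $\sigma=0$ by approximation. As $\sigma$ grows, the worst-case error keeps its full order. It then falls to zero within a constant factor change in $\sigma$.

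The main estimate is the following, proved in the appendix.

**Lemma 5.** *For each $k\ge4$, there are $c_0\in(0,1)$ and polytopes $A_q\in\mathbb K_k$, $q\geq1$, with the following property. Let $A_0\in\mathbb K_k$ be a polytope and $\theta\in(0,1]$. If*
$$q\ge q_0(A_0),\qquad m^{1-1/n}\le c_0\theta q^{n-1},\qquad \sigma\le c_0\theta/q,$$
*then*
$$d\big((1-\theta)A_0+\theta A_q,\ \mathbb M_k(m,\sigma)\big)\ge c_0\theta q^{-2}.$$
*If $A_0$ is a point, one can take $q_0(A_0)=1$.*

*Proof of Theorem 1.* For part 1, let $A_0$ be a point, $\theta=1$, and $q=\lceil c_0^{-1/(n-1)}m^{1/n}\rceil$. For part 2, apply Lemma 3 to an $m$-point set that is $Cm^{-1/n}$-dense in $\Gamma$. The second assertion follows because $A=\operatorname{co}\pi_A(\Gamma)$ and $\pi_A$ is 1-Lipschitz. □

### 3.2. Implications for Multiple Prior Models

For a weak* compact convex $\Pi$, let $N_k(\Pi,\sigma)$ be the least $m$ with $\mathcal R_k(\Pi)\subset\mathbb M_k(m,\sigma)$.

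**Corollary 1.1.** *Let $k\ge4$. If $\mathcal R_k(\Pi)$ is dense, then $N_k(\Pi,\sigma)\ge c\sigma^{-(k-2)}$ for every $\sigma>0$. If $\liminf_{\sigma\downarrow0}\sigma^{k-2}N_k(\Pi,\sigma)=0$, then $\mathcal R_k(\Pi)$ is nowhere dense.*

*Proof.* The first claim is immediate from Theorem 1.1. For the second, fix a polytope $A_0$ and $\theta\in(0,1]$. Choose $\sigma$ so that both $\sigma$ and $\sigma^nN_k(\Pi,\sigma)$ are sufficiently small. Lemma 5 applies with $m=N_k(\Pi,\sigma)$ and $q=\lfloor c_0\theta/\sigma\rfloor$. It gives a problem within $\theta$ of $A_0$ and outside the closure of the range. Polytopes are dense in $\mathbb K_k$. □

We now express this in terms of the priors themselves. Let $\mathcal F\subset\mathcal X$ be any field, and let $\Theta\subset\Pi(\mathcal F,\mu)$ be non-empty. A **pasting** is a probability $\sum_i\nu_i(\,\cdot\cap F_i)$, where $\nu_i\in\Theta$ and $(F_i)$ is a finite partition of $X$ in $\mathcal F$. Let $\Pi_{\mathcal F}(\Theta)$ be the weak* closed convex hull of the pastings. This is the rectangularity construction of Epstein and Schneider [8]. Give $\Theta$ the distance
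$$\sup\{|\nu(E\mid F)-\nu'(E\mid F)|:E\in\mathcal X,\ F\in\mathcal F,\ \mu(F)>0\}.$$

**Corollary 1.2.** *Let $k\ge4$. For every $\mu$, $\mathcal F$ and $\Theta$:*

1. *if $\Theta$ has $m$ members, then $e_k(\Pi_{\mathcal F}(\Theta))\ge cm^{-2/(k-2)}$;*
2. *if $\Pi_{\mathcal F}(\Theta)$ is $k$-complete, then covering $\Theta$ takes at least $c\sigma^{-(k-2)}$ balls of radius $\sigma$, for every $\sigma>0$.*

*If $\mu$ is full valued, each order is attained by a suitable $\Theta$ and countable $\mathcal F$. For such $\mu$, there is also a 3-complete example in which $\Theta$ has three members.*

*Proof.* Suppose that $m$ balls of radius $\sigma$ cover $\Theta$, and fix an act $f$. The images of the pastings along a partition $(F_i)$ have closed convex hull
$$\sum_{\mu(F_i)>0}\mu(F_i)\,\overline{\operatorname{co}}\{f(\nu(\cdot\mid F_i)):\nu\in\Theta\}\in\mathbb M_k(m,\sigma).$$
As the partition is refined, these sets increase and converge to $f(\Pi_{\mathcal F}(\Theta))$. Thus the range lies in $\mathbb M_k(m,\sigma)$. Theorem 1.1 and Corollary 1.1 give the two bounds.

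For attainment, use §2.1, with $\mathcal F$ the field generated by the events $\xi^{-1}(I\times Y\times U)$. For each node, choose a $\nu_\tau$ inducing $\lambda\times\delta_\tau\times\lambda$ on the clopen subsets of $Z$. Let $\Theta$ consist of the probabilities $\nu_y=\sum_j2^{-j-1}\nu_{y|j}$. It is covered by $m2^{sj}$ balls of radius $2^{-j-1}$, and it has $m$ members when $s=0$.

Pastings correspond to choices $y(t)$ that are constant on the cells of a finite clopen partition. These approximate in measure the finite-valued choices in the proof of Lemma 2. Hence the acts in Lemma 2.2 produce the same sets (4) from $\Pi_{\mathcal F}(\Theta)$. The constructions in Propositions A and B now apply, with $s=0$ or $s=k-2$. □

### 3.3. Individual Problems

The hard polytope in Theorem 1 depends on $m$, and it must. A ball stays at distance of order $m^{-2/n}$ from $\mathbb P_k(m,0)$. After convexification, no fixed problem is this hard.

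**Theorem 2.** *Let $k\ge4$.*

1. *For every $A\in\mathbb K_k$, $m^{2/(k-2)}\,d(A,\mathbb M_k(m,0))\to0$.*
2. *For every positive sequence $\eta_m\to0$, there is a dense $G_\delta$ set of problems $A$ for which $m^{2/(k-2)}\,d(A,\mathbb M_k(m,0))>\eta_m$ infinitely often.*

## 4. Summary and Complements

### 4.1. Summary

The passage from completeness to negligibility at three outcomes in [15] is a property of fields. For VC classes and full valued $\mu$, Corollary B.1 places it after any prescribed $k\geq3$. In particular, no test using a bounded number of outcomes can establish completeness for all finite outcome spaces.

Convexification explains one step of this hierarchy, from two outcomes to three. Beyond that, Theorem 1 shows that the ambiguity remaining after the observations must have as many dimensions as the boundary of the problems to be described.

### 4.2. What Is Not Shown

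Our notion of negligibility is nowhere density, and we do not claim the measure theoretic forms of smallness discussed in [15]. We have not optimized the VC dimension or the dependence of the constants on $k$. All outcome spaces here are finite.

## Appendix A. Proofs

Throughout, $n\ge2$ and $|\cdot|$ is the Euclidean norm.

Let $S\subset\mathbb R^n$ be a regular simplex with unit vertices $e_0,\dots,e_n$ summing to $0$. Its gauge is $g(x)=\max_i(-n\,e_i\cdot x)$. Thus $0\le g(x)\le n|x|$, $g=1$ on $\partial S$, and $g$ is affine on each $S_i=\operatorname{co}(\{0\}\cup\{e_j:j\ne i\})$. Let $b_i$ be the barycenter of $S_i$. Define linear functionals
$$\omega(u)=\frac1{n+1}\sum_iu(e_i)-u(0),\qquad r_i(u)=\frac{u(0)+\sum_{j\ne i}u(e_j)}{n+1}-u(b_i),$$
$$\Lambda(u)=\omega(u)-2(n+1)\sum_ir_i(u).$$
Then $\Lambda$ vanishes on affine functions, $\Lambda(g)=1$, and $|\Lambda(u)|\le10n^2\max_S|u|$.

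**Lemma 6.** *Suppose that $u$ is convex on $\mathbb R^n$ and $\Lambda(u)>0$. Then $\omega=\omega(u)\ge\Lambda(u)$, and there is a $y_0\in\mathbb R^n$ such that:*

1. *if $|y-y_0|<\omega/2$, then $u(x)-y\cdot x$ attains its minimum, and does so only in the interior of $S$;*
2. *every subgradient of $u$ at $0$ is within $n\omega$ of $y_0$.*

*Proof.* Convexity gives $r_i(u)\ge0$, so $\omega\ge\Lambda(u)$ and $(n+1)r_i(u)<\omega/2$. Let $\ell$ be the affine function with $\ell(e_i)=u(e_i)-\omega$ for all $i$, and let $y_0$ be its slope. Then $\ell(0)=u(0)$.

On $S_i$, the function $\ell+\omega g-u$ is concave and vanishes at the vertices, so it is non-negative. Its value at $b_i$ is $r_i(u)$. For each $x\in S_i$, we can write $b_i=(x+nx')/(n+1)$ with $x'\in S_i$. The function is therefore at most $(n+1)r_i(u)$ on $S_i$. Hence
$$\omega g-\omega/2<u-\ell\le\omega g\qquad\text{on }S.$$
If $|y-y_0|<\omega/2$, the convex function $u(x)-\ell(x)-(y-y_0)\cdot x$ vanishes at $0$ and is positive on $\partial S$. It is then positive outside $S$ as well, proving part 1. The bound $u-\ell\le n\omega|x|$ near $0$ proves part 2. □

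*Proof of Lemma 5.* For $p\in\Delta$, write $\bar p=(p_1,\dots,p_n)$. For a problem $B$, put
$$H_B(x)=h_B(x_1,\dots,x_n,0,1)=\max_{p\in B}(\bar p\cdot x+p_k).$$
This function is convex, with all subgradients in $[0,1]^n$. It depends affinely on $B$.

Let $\rho=1/q$, and let $z_1,\dots,z_{q^n}$ be the centers of the subcubes of $[0,1]^n$ of side $\rho$. The simplices $z_j+(\rho/4)S$ are disjoint and lie in $[0,1]^n$. Define
$$u_j^B(x)=\frac4\rho H_B\Big(z_j+\frac\rho4x\Big),\qquad\Lambda_j(B)=\Lambda(u_j^B).$$
This rescaling preserves slopes, and
$$|\Lambda_j(A)-\Lambda_j(B)|\le40n^2q\,d(A,B). \tag{5}$$

*Step 1: the score of an average.* We claim that, for a constant $C_1$ depending only on $n$,
$$\sum_j\max\{\Lambda_j(B),0\}\le C_1m^{1-1/n}+4\sigma q^n\qquad\text{for all }B\in\mathbb M_k(m,\sigma). \tag{6}$$
The left side is continuous and convex in $B$. We may therefore assume that $B=\operatorname{co}E$, where $E$ is compact and covered by balls of radius $\sigma$ with centers $p^1,\dots,p^m$. Let $D(y)=\min_i|y-\bar p^i|$.

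Indices with $\Lambda_j(B)\le4\sigma$ contribute at most $4\sigma q^n$. For each other index, Lemma 6 gives a number $\omega_j\ge\Lambda_j(B)>4\sigma$ and an open ball $O_j$ of radius $\omega_j/2$. For $y\in O_j$, the function $H_B(x)-y\cdot x$ has minimizers, and all of them lie in the $j$'th simplex. The balls are therefore disjoint. They consist of subgradients, so they lie in $[0,1]^n$.

Some $p\in E$ attains the maximum defining $H_B(z_j)$. Its slope $\bar p$ is within $n\omega_j$ of the center of $O_j$, and within $2\sigma$ of some $\bar p^i$. Hence $D\le(n+1)\omega_j$ on $O_j$. If $V_n$ is the volume of the unit ball, then
$$\int_{O_j}D(y)^{1-n}\,dy\ge V_n2^{-n}(n+1)^{1-n}\omega_j.$$
On the other hand, splitting at $D=R$ gives
$$\int_{[0,1]^n}D(y)^{1-n}\,dy\le mnV_nR+R^{1-n}.$$
Take $R=m^{-1/n}$ and sum over the disjoint balls. This proves (6).

*Step 2: the hard polytope.* Define
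$$G(x)=\max_j\Big[z_j\cdot x-\tfrac12|z_j|^2+\frac{\rho}{4n}g(x-z_j)\Big].$$
Suppose that $|x-z_j|\le\rho/4$, and subtract $|x|^2/2$ from each term. The $j$'th term is then at least $-\rho^2/32$. For $l\neq j$, put $R=|x-z_l|\ge3\rho/4$. The $l$'th term is at most $-R^2/2+\rho R/4\le-3\rho^2/32$. Thus the $j$'th term attains the maximum throughout the $j$'th simplex.

The function $G$ is a maximum of finitely many affine functions. Their slopes $z_j-(\rho/4)e_i$ lie in $[0,1]^n$, and their intercepts lie in $[-n,n]$. The affine pieces of $(G+n)/(3n)$ therefore have non-negative slopes with coordinate sum at most $1/3$, and intercepts in $[0,2/3]$. Each is of the form $\bar p\cdot x+p_k$ with $p\in\Delta$, the remaining mass being put on outcome $k-1$. Let $A_q$ be the convex hull of these $p$. Then $H_{A_q}=(G+n)/(3n)$, and
$$\Lambda_j(A_q)=\frac{1}{12n^2q}\qquad\text{for every }j.$$

*Step 3: comparison.* The function $H_{A_0}$ is locally affine off finitely many hyperplanes. Each hyperplane meets $O(q^{n-1})$ of the simplices. For $q\ge q_0(A_0)$, the set $\mathcal J$ of indices on whose simplices $H_{A_0}$ is affine thus has at least $q^n/2$ members. If $A_0$ is a point, $\mathcal J$ contains every index. For $A=(1-\theta)A_0+\theta A_q$,
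$$\sum_{j\in\mathcal J}\Lambda_j(A)\ge\frac{\theta q^{n-1}}{24n^2}.$$
Take $c_0=\min\{(48n^2(C_1+4))^{-1},(1920n^4)^{-1}\}$. By (6) and the hypotheses, the corresponding sum for any $B\in\mathbb M_k(m,\sigma)$ is at most $\theta q^{n-1}/(48n^2)$. By (5), the difference between the two sums is at most $40n^2q^{n+1}d(A,B)$. Hence $d(A,B)\ge c_0\theta q^{-2}$. □

Theorem 2 uses the following lemma. Its proof combines Minty's parametrization of a subdifferential (see [2]) with the observation that a paraboloid is an average of truncated cones.

**Lemma 7.** *Let $H$ be convex on $\mathbb R^n$, $\Omega=(0,1)^n$, and $\delta>0$. For all sufficiently small $\epsilon\in\{4^{-i}:i\ge1\}$, there are convex functions $H_t$, $t\in[0,1]$, jointly continuous in $(t,x)$, such that:*

1. *all $H_t$ equal $H$ off one compact subset of $\Omega$, and $|\int_0^1H_t\,dt-H|\le\epsilon$;*
2. *on $\overline\Omega$, each $H_t$ is within $\epsilon$ of the maximum of at most $\delta\epsilon^{-n/2}$ affine functions that support it at points of $\overline\Omega$.*

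*Proof. Step 1: parametrization.* For convex $G$, every $z$ has a unique decomposition $z=x_G(z)+y_G(z)$ with $y_G(z)\in\partial G(x_G(z))$. Both maps are 1-Lipschitz gradients, and $x_G$ is onto. The map $y_G$ is the gradient of $z\mapsto G(x_G(z))+\frac12|y_G(z)|^2$ [12, §31]. Put
$$\gamma_G(z,z')=(x_G(z)-x_G(z'))\cdot(y_G(z)-y_G(z')),$$
so that $0\le\gamma_G(z,z')\le|z-z'|^2$. The affine function supporting $G$ at $x_G(z')$ with slope $y_G(z')$ falls short of $G$ at $x_G(z)$ by at most $\gamma_G(z,z')$. Let $\#_G(Q,\epsilon)$ be the least number of sets covering $Q$, within each of which $\gamma_G\le\epsilon$ for all pairs.

We use the following consequence of uniqueness. If two convex functions agree off a compact set $F$, then their $x$-maps agree at any $z$ where either takes a value outside $F$.

*Step 2: localization.* Let $Z_H=x_H^{-1}(\overline\Omega)$, a compact set. Fix an integer $L$, and tile $\mathbb R^n$ by closed cubes of side $r=L\sqrt\epsilon$. A *modification in $Q$* is a jointly continuous convex family satisfying part 1, whose compact set $F_Q$ has $x_H^{-1}(F_Q)\subset\operatorname{int}Q$. Its cost is $\max_t\#_{H_t}(Q,\epsilon)$. Let $c(Q)$ be the least cost if $Q$ meets $Z_H$, and $0$ otherwise. Leaving $H$ unchanged shows that $c(Q)\le CL^n$.

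Choose least-cost modifications. The sets $F_Q$ are disjoint, so the modifications glue to locally convex, hence convex, functions $H_t$ satisfying part 1. By Step 1, the $x$-map of the glued function agrees on $Q$ with that of the modification in $Q$. Also $x_{H_t}^{-1}(\overline\Omega)=Z_H$. Choosing a point of $Z_H$ from each covering set that meets $Z_H$ gives the approximation in part 2 with at most
$$\sum_Qc(Q)=\epsilon^{-n/2}\int L^{-n}c(Q(z))\,dz$$
affine functions, where $Q(z)$ is the cube containing $z$. For $r\le1$, the integrand is uniformly bounded and has uniformly bounded support. By the reverse Fatou lemma and dominated convergence, it suffices to prove
$$\lim_{L\to\infty}\limsup_{\epsilon\to0}L^{-n}c(Q(z))=0\qquad\text{for a.e. }z\in Z_H. \tag{7}$$

By Rademacher's theorem, we may assume that $x_H$ has a derivative $M$ at $z$. Let $z_r$ be the lowest corner of $Q(z)$, and write $x_r=x_H(z_r)$ and $y_r=y_H(z_r)$. Set
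$$G_r(\xi)=r^{-2}\big[H(x_r+r\xi)-H(x_r)-r\,y_r\cdot\xi\big].$$
In these coordinates, the cube is $[0,1]^n$ and the tolerance is $L^{-2}$. Moreover, $x_{G_r}(\zeta)\to M\zeta$ locally uniformly. By Step 1, $M$ is symmetric and $0\le M\le I$.

*Step 3: degenerate points.* Suppose that $M(I-M)$ is singular. On the unit cube, $\gamma_{G_r}$ converges uniformly to $(\zeta-\zeta')\cdot M(I-M)(\zeta-\zeta')$. This limit is at most the squared length of the projection of $\zeta-\zeta'$ onto a fixed hyperplane. Leaving $H$ unchanged therefore costs at most $CL^{n-1}$ for small $r$, which gives (7).

*Step 4: non-degenerate points.* Suppose that $0<M<I$. The derivative of a Lipschitz function vanishes a.e. on each of its level sets. Applying this to the coordinates of $x_H$, we may assume that $x_H(z)\in\Omega$.

Put $\Phi(\xi)=\frac12\xi\cdot(M^{-1}-I)\xi$. Integrating $y_{G_r}$, as in Step 1, gives $G_r(x_{G_r}(\zeta))\to\Phi(M\zeta)$. The $G_r$ are non-negative. They are eventually bounded above on each bounded set, since that set lies in the convex hull of finitely many of the points $x_{G_r}(\zeta)$. They are thus locally equi-Lipschitz, and $G_r\to\Phi$ locally uniformly.

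Let $\|\xi\|_*=\sqrt{2\Phi(\xi)}$, and fix $\delta'>0$. By Vitali's theorem, there are finitely many disjoint ellipsoids $E_i=\{\|\xi-\xi_i\|_*\le\rho_i\}$ in the interior of $M[0,1]^n$, such that $M^{-1}(\bigcup_iE_i)$ has volume greater than $1-\delta'$. Let $\Phi_t=\Phi$ off the ellipsoids. On $E_i$, let
$$\Phi_t(\xi)=\Phi(\xi)-\tfrac12\|\xi-\xi_i\|_*^2+\rho_i\max\{\|\xi-\xi_i\|_*,t\rho_i\}-\tfrac12\rho_i^2.$$
The first two terms together are affine. The remaining terms form a convex, non-decreasing radial profile that joins $\frac12\|\xi-\xi_i\|_*^2$ convexly at the boundary. So $\Phi_t$ is convex. Since $\int_0^1\max\{a,t\}\,dt=(1+a^2)/2$ for $a\in[0,1]$, we have $\int_0^1\Phi_t\,dt=\Phi$.

We claim that, for large $L$ and all $t$,
$$\#_{\Phi_t}([0,1]^n,L^{-2}/2)\le C\delta'L^n+C'L^{n-1}, \tag{8}$$
where $C'$ may depend on the ellipsoids. The part of the cube outside $M^{-1}(\bigcup_iE_i)$ is Jordan measurable, with volume below $\delta'$. Covering it by cubes of diameter $1/(2L)$ gives the first term.

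The rest of the cube is mapped into the ellipsoids by $x_{\Phi_t}$. On $E_i$, change variables affinely and subtract an affine function. Up to the factor $\rho_i^2$ in $\gamma$, this reduces $\Phi_t$ to $\max\{|\xi|,t\}$ on the unit ball. The point-slope pairs are of three types, with $e$ a unit vector:
$$(\xi,0),\ |\xi|\le t;\qquad(te,ae),\ 0\le a\le1;\qquad(ae,e),\ t\le a\le1.$$
Within the first type, $\gamma=0$. Within either other type, $\gamma\le2(1-e\cdot e')=|e-e'|^2$. Covering the sphere by $O(L^{n-1})$ small caps proves (8).

It remains to transfer this model to $G_r$. Choose a compact $F$ in the interior of $M[0,1]^n$ that contains the ellipsoids in its interior. Choose a smooth $\chi$ with $|\chi|\le1$, equal to $1$ near the ellipsoids and to $-1$ near $\partial F$. Put $\eta_r=r+\max_F|G_r-\Phi|$, and define
$$G_{r,t}=\begin{cases}\Phi_t+\eta_r&\text{on }\bigcup_iE_i,\\ \max\{G_r,\Phi+\eta_r\chi\}&\text{on the rest of }F,\\ G_r&\text{off }F.\end{cases}$$
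This function equals $\Phi_t+\eta_r$ near the ellipsoids and $G_r$ near $\partial F$. For small $r$, the Hessian of $\Phi+\eta_r\chi$ is positive definite on $F$. Hence $G_{r,t}$ is convex. Also $|\int G_{r,t}\,dt-G_r|\le2\eta_r$, and $G_{r,t}\to\Phi_t$ locally uniformly, uniformly in $t$.

The subgradients of $G_r$ converge uniformly on $F$ to $\nabla\Phi$ [12, Theorem 24.5]. Thus $x_{G_r}^{-1}(F)=\bigcup_{\xi\in F}(\xi+\partial G_r(\xi))$ eventually lies in the open unit cube. Eventually $x_r+rF\subset\Omega$ and $2\eta_r\le L^{-2}$ as well. Undoing the rescaling therefore gives a modification in $Q(z)$.

Finally, $x_G(\zeta)$ minimizes the strongly convex function $G(\xi)+\frac12|\xi-\zeta|^2$. If $|G-G'|\le\eta$ at both minimizers, then $|x_G(\zeta)-x_{G'}(\zeta)|^2\le2\eta$. For $G_{r,t}$ and $\Phi_t$, and $\zeta$ in the unit cube, the minimizers stay in a fixed bounded set. Hence $\gamma_{G_{r,t}}\to\gamma_{\Phi_t}$ uniformly on that cube, uniformly in $t$. For small $r$, the cost of the modification is at most the right side of (8). Since $\delta'$ was arbitrary, (7) follows. □

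*Proof of Theorem 2.* For part 1, fix $A$ and $\delta>0$. For distinct outcomes $a,b$, let $v^{ab}(x)$ be the vector with $a$'th coordinate $0$, $b$'th coordinate $1$, and remaining coordinates $x\in\mathbb R^n$. Apply Lemma 7, with a common $\epsilon$, to each $H^{ab}=h_A\circ v^{ab}$.

The open cones $\{\alpha\mathbf 1+\beta v^{ab}(x):\alpha\in\mathbb R,\ \beta>0,\ x\in\Omega\}$ are disjoint. On each of them, define
$$h_t(\alpha\mathbf 1+\beta v^{ab}(x))=\alpha+\beta H^{ab}_t(x),$$
and let $h_t=h_A$ elsewhere. The displayed formula is a linear function plus the perspective of a convex function, so it is convex. The modifications have compact support in $\Omega$. Hence $h_t$ is continuous, and locally convex off the line $\mathbb R\mathbf 1$. Every segment is a limit of segments missing that line, so $h_t$ is convex.

It is also positively homogeneous, and $h_t(v+\alpha\mathbf 1)=h_t(v)+\alpha$. The vectors $-1_{\{w\}}$ lie in none of the open cones, so $h_t(-1_{\{w\}})=h_A(-1_{\{w\}})\le0$. Thus $h_t$ is the support function of a problem $A_t$.

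Every non-constant $v\in[0,1]^k$ has the form $\alpha\mathbf 1+\beta v^{ab}(x)$ with $0<\beta\le1$ and $x\in\overline\Omega$. It follows that $d(A,\int A_t\,dt)\le\epsilon$. Near $\overline\Omega$, we have $H_t^{ab}=h_{A_t}\circ v^{ab}$. Each supporting function in Lemma 7.2 is therefore $x\mapsto p\cdot v^{ab}(x)$ for some $p\in A_t$. These points span a polytope within $\epsilon$ of $A_t$, with at most $k^2\delta\epsilon^{-n/2}$ vertices.

Distance to the convex set $\mathbb M_k(m,0)$ is a continuous convex function. Hence $d(A,\mathbb M_k(m,0))\le2\epsilon$ whenever $m\ge k^2\delta\epsilon^{-n/2}$ and $\epsilon$ is a sufficiently small power of $1/4$. This gives
$$\limsup_m m^{2/n}d(A,\mathbb M_k(m,0))\le8(k^2\delta)^{2/n},$$
and $\delta$ was arbitrary.

For part 2, consider the open sets
$$\mathcal O_l=\bigcup_{m\ge l}\{A:m^{2/n}d(A,\mathbb M_k(m,0))>\eta_m\}.$$
Fix a polytope $A_0$ and $\theta\in(0,1]$. For large $m$, apply Lemma 5 with $\sigma=0$ and $q=\lceil(c_0\theta)^{-1/(n-1)}m^{1/n}\rceil$. It gives a problem $A$ within $\theta$ of $A_0$ for which $m^{2/n}d(A,\mathbb M_k(m,0))$ is at least a positive constant depending only on $k$ and $\theta$. Since $\eta_m\to0$, each $\mathcal O_l$ is dense. Baire's theorem completes the proof. □
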